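# How Many Compressions Does the Normalized Compression Distance of a Multiset Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normalized compression distance (NCD) of a multiset of $n$ objects is a maximum over all its submultisets. We ask how many calls to a black-box compressor are needed to approximate it. We assume that compressed length is monotone and submodular, as it is for a normal compressor without error terms. For every fixed approximation ratio below 1 we determine the number of calls up to a constant factor. It is $\Theta(n)$ up to ratio $1/2$, then $\Theta(n^2)$ up to $3/4$, then $\Theta(n^3)$ up to $5/6$, and so on along an explicit sequence of thresholds. The optimal algorithms are deterministic and nonadaptive, and they tolerate additive errors in the assumptions. The lower bounds hold for randomized adaptive algorithms. Exact deterministic computation must in the worst case compress every nonempty submultiset, and the known quadratic heuristic has worst-case ratio exactly $1/2$. For the normalized information distance, with an oracle giving Kolmogorov complexities to arbitrarily fine relative precision, the first three ranges have the same costs, and ratio $1-\varepsilon$ takes $n^{\Theta(1/\varepsilon)}$ queries.

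*Index Terms*—Normalized compression distance, multisets, Kolmogorov complexity, query complexity, approximation, submodular functions

## I. Introduction

Kolmogorov complexity [11] measures the information in one string, and information distance [3] measures how far apart two strings are. Normalization turns the latter into the normalized information distance (NID) [9]. With compressed lengths in place of complexities it becomes the normalized compression distance (NCD) [4]. The NCD of a pair is cheap: one runs any compressor three times and reads off the lengths.

Cohen and Vitányi [5] extended the NID and the NCD to multisets. Their formulas still use the compressor only through output lengths, but they mention exponentially many of these lengths. We ask how many of them one must actually know to obtain the distance to a given accuracy.

### A. Related Work

The unnormalized information distance of a multiset was introduced in [10] and developed in [14]. Section VI of [5] suggests that the NCD of $n$ objects cannot in practice be computed faster than by running through all submultisets. It offers a greedy heuristic that gives a lower estimate from $O(n^2)$ compressions, with no bound on the error. Feldt, Poulding, Clark, and Yoo [6] adopted the distance, under the name test set diameter, and used the heuristic to select software tests. We know of no earlier approximation guarantee or query lower bound for this distance. The nonapproximability of the pairwise NID [2], [13] is a matter of computability, and it disappears when complexities are supplied by an oracle.

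Our problem optimizes a quotient formed from a submodular function. For general quotients of two monotone submodular functions, polynomially many queries give only an approximation factor of about $\sqrt n$; see [1]. The quotient in the NCD turns out to behave much better.

The closest precedent for our main theorem is due to Nemhauser and Wolsey [12]. For maximizing a monotone submodular function over sets of a given size, they found the best ratio attainable with each polynomial number of evaluations. The hidden-set method of Section IV is theirs, as is the shape of the hard function, first linear and then geometric. The NCD has no size constraint, so we have to adjust that function until submultisets of every size look equally unpromising. The matching upper bound is an inequality specific to the NCD. For Kolmogorov complexity we need a different construction, which we turn into strings by a method of Hammer, Romashchenko, Shen, and Vereshchagin [8].

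### B. Results

Put $\alpha_0=0$, and for $j\ge1$ put

$$
\beta_j=j+\min_{r\in\{1,2,\ldots\}}\Big(r+\frac{j-1}{r}\Big),\qquad \alpha_j=1-\frac1{\beta_j}. \tag{I.1}
$$

The numbers $\alpha_j$ increase strictly to 1. Suppose that compressed length is monotone and submodular, and that an algorithm sees only the lengths it asks for. This model is explained in Section II. The main result, Theorem IV.5, is that approximating the NCD within a fixed ratio $\alpha\in(\alpha_{j-1},\alpha_j]$ takes $\Theta(n^j)$ compressions.

| Ratio | $(0,\frac12]$ | $(\frac12,\frac34]$ | $(\frac34,\frac56]$ | $(\frac56,\frac{13}{15}]$ | $(\frac{13}{15},\frac89]$ |
|---|---|---|---|---|---|
| Compressions | $\Theta(n)$ | $\Theta(n^2)$ | $\Theta(n^3)$ | $\Theta(n^4)$ | $\Theta(n^5)$ |

The upper bound is proved in Section III. It suffices to evaluate the whole multiset and the submultisets with at most $j$ members. We also bound the loss when the assumptions hold only up to an additive error. The lower bound is proved in Section IV.

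In Section V we show, in the same model, that exact deterministic computation needs all $2^n-1$ lengths and that the heuristic of [5] has worst-case ratio $1/2$. We also show that exact computation is NP-hard for an idealized deduplicating compressor, even when the files are visible.

Section VI treats the NID, given an approximate oracle for Kolmogorov complexity. The first three columns of the table remain valid. For ratio $1-\varepsilon$ the exponent of $n$ lies between $(1/4-o(1))/\varepsilon$ and $1/\varepsilon$. We conclude in Section VII.

## II. Preliminaries

### A. Multisets and Their NCD

Let $X=\{x_1,\ldots,x_n\}$ be a multiset of binary strings, with $n\ge2$. We distinguish occurrences by their indices, so that submultisets can be treated as subsets. We write $Y-y$ for $Y\setminus\{y\}$ and $Y+y$ for $Y\cup\{y\}$.

Let $G(Y)$ be the compressed length of $Y\subseteq X$. We set $G(\varnothing)=0$ and assume that all other values are positive. For $|Y|\ge2$ put

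$$
m(Y)=\min_{y\in Y}G(y),\qquad M(Y)=\max_{y\in Y}G(Y-y).
$$

With its recursion unfolded, the definition in [5] reads

$$
NCD_1(Y)=\frac{G(Y)-m(Y)}{M(Y)},\qquad NCD(X)=\max_{Y\subseteq X,\ |Y|\ge2}NCD_1(Y). \tag{II.1}
$$

No metric property of this function is used below.

### B. Normal Compressors

**Definition II.1.** Let $\eta\ge0$. The function $G$ is *$\eta$-normal* on $X$ if for all $A,B\subseteq X$

1. $G(A)\le G(B)+\eta$ whenever $A\subseteq B$;
2. $G(A\cup B)+G(A\cap B)\le G(A)+G(B)+\eta$.

It is *exactly normal* if it is $0$-normal, that is, monotone and submodular.

The normal compressors of [4] satisfy idempotency, monotonicity, symmetry, and distributivity up to logarithmic terms. When these axioms are applied to multisets, as in [5], they give Definition II.1 with logarithmic $\eta$. Indeed, let $Z=A\cap B$ and let juxtaposition denote the sum of multisets. Up to those terms,

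$$
G(A\cup B)+G(Z)\le G(AB)+G(Z)\le G(AZ)+G(BZ)\le G(AA)+G(BB)=G(A)+G(B).
$$

Taking $A=S$ and $B=Y-y$ in the definition gives

$$
G(S)-G(S-y)\ge G(Y)-G(Y-y)-\eta\qquad(y\in S\subseteq Y). \tag{II.2}
$$

To verify exact normality it is enough, by telescoping, to check the local conditions

$$
G(S+x)\ge G(S),\qquad G(S+x)+G(S+y)\ge G(S)+G(S+x+y) \tag{II.3}
$$

for $x,y\notin S$, with $x\ne y$ in the second. For exactly normal $G$ we have $0\le NCD(X)\le1$.

A basic example is *deduplication*. Each file is a set of blocks of equal size, and $G(Y)$ is the number of distinct blocks occurring in $Y$; the cost of pointers is ignored. This function is exactly normal.

**Remark II.2.** Every exactly normal function $f$ with rational values is, up to scale, the length function of a lossless compressor. Choose $N$ so that $Nf(S)$ is an integer larger than $n$ for all $S\neq\varnothing$. Fix distinct strings $x_1,\ldots,x_n$ longer than $Nf(X)$.

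To encode a multiset, let $S$ be the set of those $x_i$ that occur in it. If $S\ne\varnothing$, write a 1, then the characteristic vector of $S$, then zeros up to total length $Nf(S)$. Write each remaining member as a 0 followed by a self-delimiting copy of that member. This code is injective, its length is exactly normal on every set of distinct strings, and it gives $G=Nf$ on $X$. Scaling does not affect (II.1). ◇

### C. Queries

An algorithm is given $n$. It may name a subset $Y$ by its indices and receive $G(Y)$. This counts as one *query*, or compression. The algorithm has no other access to the strings or to the compressor.

**Definition II.3.** Let $0<\alpha\le1$. An *$\alpha$-approximation* is an algorithm that, for every exactly normal $G$, outputs a number in $[\alpha\,NCD(X),\,NCD(X)]$ with probability at least $2/3$. It may be randomized and adaptive. The least worst-case number of queries of such an algorithm is denoted by $Q_\alpha(n)$.

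Constants in asymptotic statements about $n$ may depend on $\alpha$ and $j$.

## III. Approximating the NCD for Multisets

If each member of a maximizing subset adds little relative to the total, then the whole multiset scores almost as well. Otherwise a few of those members already give a good score. This suggests looking only at the two extremes.

**Definition III.1.** For $j\ge1$ let

$$
A_j(X)=\max\{NCD_1(Y): Y=X,\text{ or } Y\subseteq X \text{ and } 2\le|Y|\le j\}.
$$

Computing $A_j(X)$ takes at most $n+1+\sum_{i=1}^j\binom ni=O(n^j)$ queries, all of which can be chosen in advance.

**Theorem III.2.** *Let $G$ be $\eta$-normal on $X$, and let $\gamma$ be its least value on a nonempty subset. Then*

$$
\alpha_j\,NCD(X)-(j+2)\frac\eta\gamma\ \le\ A_j(X)\ \le\ NCD(X).
$$

*Proof.* The right-hand inequality is immediate. Let $Y$ attain the maximum in (II.1), and put $v=NCD_1(Y)$ and $k=|Y|$. If $v\le0$, the left-hand inequality follows from $NCD_1(X)\ge-\eta/\gamma$. So let $v>0$. If $Y=X$ or $k\le j$, then $A_j(X)=v$. Hence assume $Y\ne X$ and $k>j$.

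List $Y$ as $y_0,\ldots,y_{k-1}$ with $G(y_0)=m(Y)$, and abbreviate $m(Y)$ to $m$. Define

$$
\mu=G(Y)-M(Y),\qquad \lambda=\frac{G(Y)-m}{k-1}>0,\qquad c=m-\mu+\eta .
$$

Thus $\mu$ is the least loss in length caused by deleting a member of $Y$. The number $\lambda$ is the average of the increments

$$
\delta_i=G(\{y_0,\ldots,y_i\})-G(\{y_0,\ldots,y_{i-1}\}),\qquad 1\le i\le k-1.
$$

By (II.2),

$$
G(S)-G(S-y)\ge\mu-\eta\qquad(y\in S\subseteq Y). \tag{III.1}
$$

With $S=\{y_0\}$ this gives $c\ge0$. Applied to the increments it gives $\lambda\ge\mu-\eta$. Consequently

$$
G(Y)=(k-1)\lambda+c+\mu-\eta\le k\lambda+c,\qquad M(Y)=(k-1)\lambda+c-\eta. \tag{III.2}
$$

Put $z=c/\lambda$ and $w=(k-1)/(k-1+z)\le1$. Then

$$
v=w\,\frac{M(Y)+\eta}{M(Y)}\le w+\frac\eta\gamma. \tag{III.3}
$$

**Claim III.3.** $NCD_1(X)\ge\dfrac{k-1}{k+z}-\dfrac{2\eta}\gamma$.

*Proof.* Since $Y\ne X$, we have $M(X)+\eta\ge G(Y)>m$. Also $G(X)\ge M(X)-\eta$ and $m(X)\le m$. Therefore

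$$
NCD_1(X)+\frac{2\eta}\gamma\ \ge\ \frac{M(X)+\eta-m}{M(X)}\ \ge\ 1-\frac m{M(X)+\eta}\ \ge\ \frac{G(Y)-m}{G(Y)}.
$$

By (III.2) the last quotient is at least $(k-1)/(k+z)$. ∎

**Claim III.4.** If $j\ge2$, then some $S\subseteq Y$ with $|S|=j$ satisfies $NCD_1(S)\ge\dfrac{j-1}{j-1+z}-\dfrac{(j-1)\eta}\gamma$.

*Proof.* Let $S$ consist of $y_0$ and the $j-1$ members with the largest increments $\delta_i$. These increments sum to at least $(j-1)\lambda$. Add the chosen members to $y_0$ in order of index and apply (II.2) at each step. This gives

$$
E:=G(S)-m+(j-1)\eta\ge(j-1)\lambda .
$$

We have $m(S)=m$, and (III.1) gives $M(S)\le G(S)-\mu+\eta\le E+c$. Hence

$$
NCD_1(S)+\frac{(j-1)\eta}\gamma\ \ge\ \frac E{M(S)}\ \ge\ \frac E{E+c}\ \ge\ \frac{j-1}{j-1+z}.
$$

This proves the claim. ∎

Let $r=k-j\ge1$ and $z_0=(j-1)/r$. By (I.1),

$$
k+z_0=\frac{(k-1)(r+1)}r\ge\beta_j. \tag{III.4}
$$

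If $z\ge z_0$, the main term in Claim III.3 is

$$
\frac{k-1}{k+z}=\Big(1-\frac1{k+z}\Big)w\ge\alpha_jw .
$$

If $z<z_0$, then $j\ge2$, and the main term in Claim III.4 is $w$ times

$$
\frac{(j-1)(k-1+z)}{(k-1)(j-1+z)}.
$$

This factor decreases in $z$, because $k>j$. At $z=z_0$ the main terms of both claims equal $r/(r+1)$, so there the factor is $1-1/(k+z_0)\ge\alpha_j$.

In both cases $A_j(X)\ge\alpha_jw-\max\{2,j-1\}\,\eta/\gamma$. Together with (III.3) this proves the theorem. ∎

## IV. Optimality of the Approximation

We now show that any fixed improvement on $\alpha_j$ costs another factor of $n$. The plan is to hide a subset $P$ of high score, in such a way that a query notices it only by being small and containing more than $j$ of its members.

**Lemma IV.1.** *Let $0\le j<k\le n$ and $L\ge1$ be integers, and let $T>0$. Let $F_0$ be exactly normal with $F_0(S)\ge T$ whenever $|S|\ge L$. For every $P\subseteq X$ of size $k$, let $F_P$ be exactly normal with $F_P(S)=F_0(S)$ whenever $|S\cap P|\le j$. Then $G_0=\min\{F_0,T\}$ and $G_P=\min\{F_P,T\}$ are exactly normal.*

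*Suppose that, for some $\tau$, the output of an algorithm is at most $\tau$ on $G_0$ and exceeds $\tau$ on each $G_P$, in every case with probability at least $2/3$. Then its worst-case number of queries is at least*

$$
\frac13\Big(\frac n{k(L+k)}\Big)^{j+1}.
$$

*Proof.* When $x$ is added to $S$, the function $\min\{F,T\}$ increases by the smaller of $F(S+x)-F(S)$ and $\max\{T-F(S),0\}$. Both quantities are nonnegative and do not increase as $S$ grows. This proves exact normality.

If $|S|\ge L+k$, then $F_P(S)\ge F_P(S\setminus P)=F_0(S\setminus P)\ge T$, so $G_P(S)=G_0(S)=T$. Thus $G_P(S)\ne G_0(S)$ requires both $|S|<L+k$ and $|S\cap P|>j$. For a fixed $S$ and a uniformly random $P$, this has probability at most $p=((L+k)k/n)^{j+1}$.

Run the algorithm on $G_0$ and on $G_P$ with the same random bits, choosing $P$ independently of them. The queries made on $G_0$ do not depend on $P$. If there are at most $q$ of them, the two runs coincide with probability at least $1-qp$. The probabilities of an output above $\tau$ differ by at least $1/3$, so $qp\ge1/3$. ∎

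The next lemma keeps the score low at all cardinalities at once.

**Lemma IV.2.** *Let $0<t<1$ and $\delta>0$. Suppose $G(S)=W-\max\{D(|S|),\delta\}>0$ for all nonempty $S$, where $D(1)=tW\ge\delta$ and $D(s)\ge tD(s-1)$ for $s\ge2$. Then $NCD(X)\le t$.*

*Proof.* We have $\max\{D(s),\delta\}\ge t\max\{D(s-1),\delta\}$. So for $|S|=s\ge2$,

$$
NCD_1(S)=\frac{tW-\max\{D(s),\delta\}}{W-\max\{D(s-1),\delta\}}\le t .
$$

Take the maximum over $S$. ∎

**Theorem IV.3.** *If $j\ge0$ and $\alpha>\alpha_j$, then $Q_\alpha(n)=\Omega(n^{j+1})$.*

*Proof.* For $j=0$ use Lemma IV.1 with $k=L=1$, $T=2$, $F_0(S)=2|S|$, and $F_P(S)=2|S|-|S\cap P|$. The NCD is $0$ under $G_0$ and $1/2$ under $G_P$, so we may take $\tau=0$.

Let $j\ge1$, and let $r$ attain the minimum in (I.1). Put

$$
k=j+r,\qquad t=\frac r{r+1},\qquad W=\beta_j=k+\frac{j-1}r .
$$

The identity in (III.4) says that $tW=k-1$. Define

$$
D(s)=\begin{cases}W,&s=0,\\ k-s,&1\le s\le j,\\ r\,t^{s-j},&s\ge j.\end{cases}
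$$

The successive drops of $D$ are $(k-1)/r\ge1$, then $j-1$ drops of size 1, then $t,t^2,\ldots$. So $D$ is decreasing and convex. Moreover $D(j-1)=r+1$, also when $j=1$. Hence the formula $D(s)=rt^{s-j}$ is valid for all $s\ge j-1$.

For $0\le a\le k$ and $b\ge0$ define

$$
R(a,b)=\begin{cases}D(a+b),&a\le j,\\ (k-a)\,t^b,&a\ge j-1.\end{cases} \tag{IV.1}
$$

By the preceding observation, the two formulas agree at $a=j-1$ and at $a=j$. Put

$$
F_0(S)=W-D(|S|),\qquad F_P(S)=W-R(|S\cap P|,\,|S\setminus P|).
$$

These are functions of the type used in [12], raised by $W-k$ on all nonempty sets. The added term represents information common to all members. Its size is chosen to make $D(1)=tW$.

**Claim IV.4.** $F_0$ and $F_P$ are exactly normal.

*Proof.* Both vanish on $\varnothing$ and are positive on singletons. For $F_0$, the conditions (II.3) say that $D$ is nonincreasing and convex.

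For $F_P$, they say that both first differences of $R$ are nonpositive and that its three second differences, including the mixed one, are nonnegative. Each such condition involves at most three consecutive values of $a$. These lie entirely in the range $a\le j$ or entirely in the range $a\ge j-1$. In the first range the conditions follow from the properties of $D$. In the second range the first differences are $-t^b$ and $-(k-a)(1-t)t^b$. The second differences are $0$, $(1-t)t^b$, and $(k-a)(1-t)^2t^b$. All have the required signs. ∎

Choose $T=W-\delta$ with rational $0<\delta<1$, and choose $L$ with $D(L)\le\delta$. Let $G_0$ and $G_P$ be as in Lemma IV.1.

For $2\le s\le j$ we have $D(s)/D(s-1)=(k-s)/(k-s+1)\ge t$, since $k-s\ge r$. For $s>j$ this quotient equals $t$. By Lemma IV.2, $NCD(X)\le t$ under $G_0$.

Under $G_P$ we have $G_P(P)=W-\delta$, $m(P)=(1-t)W$, and $M(P)=W-1$. Hence

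$$
NCD(X)\ge NCD_1(P)=\frac{tW-\delta}{W-1}.
$$

As $\delta\to0$ the right-hand side tends to $t/\alpha_j$. Since $\alpha>\alpha_j$, we can fix $\delta$, independently of $n$, so that $\alpha\,NCD(X)>t$ under every $G_P$. Lemma IV.1 with $\tau=t$ completes the proof. ∎

Theorems III.2 and IV.3 together give the main result.

**Theorem IV.5.** *Let $j\ge1$ and $\alpha_{j-1}<\alpha\le\alpha_j$. For exactly normal black-box compressors,*

$$
Q_\alpha(n)=\Theta(n^j).
$$

*The deterministic nonadaptive algorithm $A_j$ attains this bound.*

**Remark IV.6.** From (I.1) we have $\beta_j=(1+\sqrt{j-1})^2+O(1)$. The exponent for ratio $1-\varepsilon$ is the least $j$ with $\beta_j\ge1/\varepsilon$. It therefore equals $1/\varepsilon-2/\sqrt\varepsilon+O(1)$. ◇

## V. Exact Computation and the Greedy Heuristic

### A. Exact Computation

In the worst case the exhaustive procedure of [5] cannot skip a single compression.

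**Theorem V.1.** *Let $\alpha\ge1-1/(10n^4)$. In the worst case, a deterministic $\alpha$-approximation makes $2^n-1$ queries, and a randomized one makes at least $(2^n-1)/3$. This holds even for exactly normal functions with integer values of size $O(n^3)$.*

*Proof.* Put $t=1-1/n$ and $N=9n^2$. Define

$$
g(0)=0,\qquad g(s)=N+\lfloor t\,g(s-1)\rfloor\quad(1\le s\le n),
$$

and let $G_0(S)=g(|S|)$.

Compare $g$ with $h(s)=N(1+t+\cdots+t^{s-1})$, which obeys the same recursion without rounding. By induction $0\le h(s)-g(s)\le s$. Since $t^{n-1}>1/3$, in the range concerned we have

$$
h(s)-h(s-1)\ge3n^2,\qquad 2h(s)-h(s-1)-h(s+1)=\frac{Nt^{s-1}}n\ge3n .
$$

Thus $G_0$ satisfies each inequality of (II.3) with slack at least $n$. Changing its value on one nonempty set by 1 therefore leaves it exactly normal. The recursion shows that $NCD(X)\le t$ under $G_0$.

For nonempty $Y$, obtain $G_Y$ from $G_0$ by raising the value at $Y$ by 1 if $|Y|\ge2$, and lowering it by 1 if $|Y|=1$. Let $S=Y$ in the first case, and let $S$ be a pair containing $Y$ in the second. With $s=|S|$, under $G_Y$ we have

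$$
NCD_1(S)=\frac{\lfloor t\,g(s-1)\rfloor+1}{g(s-1)}\ge t+\frac1{n\,g(s-1)}\ge t+\frac1{9n^4}.
$$

Here we used that $t\,g(s-1)$ is a multiple of $1/n$ and that $g(s-1)\le9n^3$. So a correct output on $G_Y$ exceeds $t$, while a correct output on $G_0$ does not.

The two functions differ only at $Y$. On $G_0$, a deterministic algorithm must therefore query every nonempty $Y$, and a randomized one must query each with probability at least $1/3$. ∎

Access to the files does not make the exact problem easy, even for a simple fixed compressor.

**Theorem V.2.** *For deduplication, computing $NCD(X)$ is NP-hard even if every file has four blocks. Unless P = NP, there is no $(1-\varepsilon)$-approximation running in deterministic time polynomial in the input size and $1/\varepsilon$.*

*Proof.* Given triples from a set of $3h$ points, with $h\ge2$, it is NP-complete to decide whether some of them partition the set [7]. Regard the points as blocks. Turn each triple into a file by adding one further block, the same for all files.

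If the triples of $Y$ cover $u$ points, then $G(Y)=u+1$, $m(Y)=4$, and $M(Y)\ge u-2$. Equality holds in the last relation exactly when the triples of $Y$ are pairwise disjoint. Hence

$$
NCD_1(Y)\le\frac{u-3}{u-2}\le\frac{3h-3}{3h-2},
$$

and the last value is reached exactly when the triples of $Y$ form a partition.

All values of $NCD_1$ are fractions with denominator at most $3h+1$. So an approximation with $\varepsilon<(3h+1)^{-2}$ also decides the question. ∎

### B. The Greedy Heuristic

The heuristic of [5, Theorem VI.1] starts with $Y=X$. It repeatedly deletes a member $y$ maximizing $G(Y-y)$, until two members remain. Let $H(X)$ be the largest value of $NCD_1$ met on the way.

**Theorem V.3.** *For exactly normal $G$ we have $H(X)\ge\frac12NCD(X)$. For every $n\ge3$ there is a deduplication instance with $NCD(X)=1$ and $H(X)\le\frac12+n2^{3-n}$, however ties are broken.*

*Proof.* The first statement follows from $H(X)\ge A_1(X)$ and Theorem III.2.

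For the second, use the $B=2^{n-1}$ points $\omega\in\{0,1\}^{n-1}$ as blocks. For $i\le n-1$ let $x_i$ contain the points with $\omega_i=1$. Let $x_n$ contain those with $\omega_{n-1}=0$. Give each of $x_1,\ldots,x_{n-2}$ two extra blocks of its own. The files $x_{n-1}$ and $x_n$ are disjoint, so $NCD(X)=1$.

Deleting $x_{n-1}$ or $x_n$ from $X$ loses one block, while deleting any other file loses two. So the first step destroys the disjoint pair. Any $s$ of the remaining files cover exactly $B(1-2^{-s})$ points. Every later set $Y$, of size $s\ge2$, therefore satisfies

$$
G(Y)-m(Y)\le\tfrac12B(1-2^{1-s})+2n,\qquad M(Y)\ge B(1-2^{1-s})\ge B/2 .
$$

For $X$ itself, $G(X)-m(X)\le B/2+2n$ and $M(X)\ge B$. In every case $NCD_1\le\frac12+4n/B$. ∎

## VI. Normalized Information Distance

The hard functions of Section IV are realized by compressors built for the purpose. We now show that similar lower bounds hold for the prefix Kolmogorov complexity $K$ itself. This needs a separate argument, because a monotone submodular function need not describe the complexities of any strings.

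### A. Oracles for Kolmogorov Complexity

The NID of [5] is

$$
e(X)=\max_{Y\subseteq X,\ |Y|\ge2}\ \frac{\max_{y\in Y}K(Y|y)}{\max_{y\in Y}K(Y-y)} .
$$

The exact values of $K$ depend on the reference machine, so we let the oracle make a small error.

**Definition VI.1.** Let $\kappa$ be the least complexity of a nonempty submultiset of $X$. An oracle $G$ for $X$ has *precision* $\theta\le1/2$ if

$$
|G(Y)-K(Y)|+n+\log K(X)\le\theta\kappa\qquad\text{for all nonempty }Y\subseteq X.
$$

An algorithm *$\alpha$-approximates the NID* if, for every $X$ and every oracle for $X$ of precision $\theta$, its output lies with probability at least $2/3$ in

$$
[\alpha\,e(X)-\xi_n(\theta),\ e(X)+\xi_n(\theta)],
$$

where for each $n$ we have $\xi_n(\theta)\to0$ as $\theta\to0$. The least worst-case number of queries of such an algorithm is denoted by $Q^K_\alpha(n)$.

No rate of convergence is prescribed. Our lower bounds thus apply even if the algorithm may demand that the strings be as complex, and the oracle as precise, as it likes in terms of $n$.

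We use symmetry of information, $K(u,v)=K(u)+K(v|u)$, and its consequence $K(u,v,w)+K(w)\le K(u,w)+K(v,w)$. Both hold up to terms logarithmic in the complexities involved [11]. A submultiset of a given $Y\subseteq X$ is specified by $O(n)$ bits. It follows that $K$ is $O(n+\log K(X))$-normal on $X$, and that $K(Y|y)=K(Y)-K(y)$ for $y\in Y$ up to a term of the same order. Consequently an oracle $G$ of precision $\theta$ is $O(\theta\kappa)$-normal, and the NCD formed with it satisfies

$$
NCD(X)=e(X)+O(\theta). \tag{VI.1}
$$

### B. Strings from Subspaces

Call a function $f$ *linear* if $f(S)=\rho\dim V_S$, where $\rho>0$ is rational and $V_S=\sum_{i\in S}V_i$. Here $V_1,\ldots,V_n$ are subspaces of a finite-dimensional space $V$ over a finite field of characteristic 2. Linear functions are monotone and submodular. The next lemma collects standard facts; the construction of the strings follows [8].

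**Lemma VI.2.** *Nonnegative rational combinations of linear functions are linear. If $f$ is linear, so is $\min\{f,T\}$ for rational $T>0$. Moreover, for every multiple $N$ of some fixed positive integer there are $n$ distinct strings with*

$$
K(Y)=Nf(Y)+O(\log N)
$$

*for all nonempty subsets $Y$. The integer and the implied constant depend on $f$.*

*Proof.* For combinations, pass to a common extension field and take direct sums with suitable multiplicities.

For truncation, first take a direct sum of copies so that $T/\rho$ becomes an integer $d$. We want a linear map from $V$ to a $d$-dimensional space that has rank $\min\{\dim V_S,d\}$ on every $V_S$. For each $S$ this is ensured by the nonvanishing of a minor, which is a nonzero polynomial in the entries of the map. Over a large enough extension field, these finitely many polynomials can be made nonzero simultaneously. The images of the $V_i$ then represent $\min\{f,T\}$.

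For the last statement, let the field have $2^h$ elements, and let $\ell=N\rho/h$ be an integer. Take an incompressible string $u$ of $\ell h\dim V$ bits and read it as a list of $\ell$ linear functionals on $V$. Let $x_i$ consist of the index $i$ and the values of these functionals on a fixed basis of $V_i$.

Given $\ell$, a subset $Y$ determines the restrictions of the functionals to $V_Y$, and is determined by them up to $O(1)$ bits. These restrictions take $\ell h\dim V_Y=Nf(Y)$ bits, which gives the upper bound on $K(Y)$. A further $\ell h(\dim V-\dim V_Y)$ bits recover $u$, which gives the lower bound. ∎

### C. The Number of Queries

**Theorem VI.3.** *In the oracle model of Definition VI.1 the following hold.*

1. *If $\alpha\le\alpha_j$, then $Q^K_\alpha(n)=O(n^j)$. In particular $Q^K_{1-\varepsilon}(n)=O(n^{1/\varepsilon})$.*
2. *If $j\in\{1,2,3\}$ and $\alpha_{j-1}<\alpha\le\alpha_j$, then $Q^K_\alpha(n)=\Theta(n^j)$.*
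3. *Let $0<\varepsilon\le1/46$ and $k=\lfloor1/(2\varepsilon)\rfloor-3$. Then $Q^K_{1-\varepsilon}(n)=\Omega\big(n^{k/2-\sqrt{k\ln k}}\big)$. As $\varepsilon\to0$ this exponent is $(1/4-o(1))/\varepsilon$.*

*Proof.* Item 1 follows from Theorem III.2 and (VI.1). For its second sentence take $j=\lfloor1/\varepsilon\rfloor$ and use $\beta_j\ge j+1$.

For the lower bounds, suppose that the functions $F_0$ and $F_P$ in Lemma IV.1 are linear and that $T$ is rational. Suppose also that $NCD(X)\le t$ under $G_0$, while $\alpha\,NCD(X)>t$ under every $G_P$.

For fixed $n$ these are finitely many functions. Apply Lemma VI.2 to all of them with a common $N$. Then $NG_0$ and the $NG_P$ are oracles for the resulting multisets, with precision tending to 0 as $N\to\infty$. By (VI.1), for large $N$ an $\alpha$-approximation of the NID separates $NG_0$ from all $NG_P$ at a threshold $\tau$ slightly above $t$. So the query bound of Lemma IV.1 applies to it. It remains to supply linear examples.

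*Item 2.* We check that the functions in the proof of Theorem IV.3 are linear for $j=0,1,2$. For $j=0$ they are additive, hence linear.

For $j=1,2$ we have $r=1$, $k=j+1$, $W=2^j$, and $D(s)=W2^{-s}$. Also $R(k,b)=0$. Therefore

$$
F_0(S)=W\cdot\Pr[\omega_i=1\text{ for some }i\in S]
$$

for uniform $\omega\in\{0,1\}^n$. The same formula gives $F_P$ if $\omega$ is conditioned to have an odd number of ones in $P$. Both functions are rational combinations of rank functions of subspaces of a line, so they are linear.

*Item 3.* We hide a basis among random vectors. Here $k\ge20$, so $j=\lfloor k/2-\sqrt{k\ln k}\rfloor\ge1$. Let $v_1,\ldots,v_n$ be independent uniform vectors in $\mathbb F_2^k$, and let $D(s)$ be the expected codimension of the span of $s$ of them.

A further vector lowers a codimension $h$ by one with probability $1-2^{-h}$. This is at most $h/2$ for every integer $h\ge0$. Hence $D(s)\ge D(s-1)/2$. Also $D(s)\to0$ as $s\to\infty$.

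Put $W=2D(1)=2(k-1+2^{-k})$, so that $k\le W\le2k$. For nonempty $S$ define

$$
F_0(S)=W-k+\mathbb E\,\operatorname{rank}(v_i:i\in S)=W-D(|S|). \tag{VI.2}
$$

For $|P|=k$, let $\mathcal E$ be the event that every $j$ of the vectors indexed by $P$ are linearly independent. If $\mathcal E$ occurs, replace these $k$ vectors by a fresh, uniformly random ordered basis of $\mathbb F_2^k$. Otherwise leave them unchanged. Define $F_P$ by the first expression in (VI.2), using the modified vectors. By Lemma VI.2, both $F_0$ and $F_P$ are linear.

**Claim VI.4.** If $|S\cap P|\le j$, then $F_P(S)=F_0(S)$. Moreover $F_P(P)\ge W-1/k$.

*Proof.* Let $I=S\cap P$. The event $\mathcal E$ is invariant under the general linear group, which acts transitively on linearly independent tuples of a given length. So, conditional on $\mathcal E$, the original tuple $(v_i)_{i\in I}$ is uniform among linearly independent tuples. The replacement tuple has the same law.

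Outside $\mathcal E$ nothing is changed. The vectors not indexed by $P$ are independent of the whole operation. Thus the law of $(v_i)_{i\in S}$ is preserved, which proves the first statement.

If $\mathcal E$ fails, then some nonempty set of at most $j$ of the $k$ vectors sums to zero. By the union bound and Hoeffding's bound on the binomial tail,

$$
\Pr[\text{not }\mathcal E]\le2^{-k}\sum_{i=1}^j\binom ki\le\exp\Big(-\frac{2(k/2-j)^2}k\Big)\le\frac1{k^2}.
$$

So the modified vectors indexed by $P$ have expected rank at least $k-1/k$. ∎

Truncate at $T=W-1/k$, and choose $L$ with $D(L)\le1/k$. Lemma IV.2 with $t=1/2$ gives $NCD(X)\le1/2$ under $G_0$.

Under $G_P$ we have $G_P(P)=T$ and $m(P)=W/2$. We also have $M(P)\le W-1$, since $k-1$ vectors have rank at most $k-1$. Hence

$$
NCD(X)\ge\frac12\cdot\frac{W-2/k}{W-1}.
$$

By the choice of $k$,

$$
\varepsilon\le\frac1{2(k+3)}<\frac{k-2}{2k^2}<\frac{1-2/k}{W-2/k}.
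$$

It follows that $(1-\varepsilon)\,NCD(X)>1/2$ under every $G_P$. Lemma IV.1 gives $\Omega(n^{j+1})$ queries, as required. ∎

## VII. Conclusions and Discussion

For a black-box compressor with monotone submodular lengths, the cost of every fixed approximation ratio for the multiset NCD is now known up to a constant factor. An optimal algorithm never has to evaluate a submultiset of intermediate size. Neither adaptivity nor randomness lowers the exponent.

With a quadratic budget, one should take the larger of $NCD_1(X)$ and the largest pairwise distance. This guarantees ratio $3/4$, and no algorithm with $o(n^3)$ compressions guarantees a larger constant. The greedy heuristic also uses a quadratic number of compressions, most of them of much longer inputs, and guarantees only $1/2$. These are worst-case statements. For a real compressor, the guarantee is useful only to the extent that $\eta/\gamma$ in Theorem III.2 is small.

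For Kolmogorov complexity we have determined the exponent for ratios up to $5/6$, and its order of growth as the ratio tends to 1. We have not shown that the thresholds $\alpha_j$ with $j\ge3$ are sharp there. They would be if the functions built from (IV.1) were linear. An algorithm that beats them would have to use some property of Kolmogorov complexity beyond monotonicity and submodularity.
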